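\documentclass[12pt, reqno]{amsart}

\usepackage{amssymb, fullpage, amsmath}
\usepackage[colorlinks]{hyperref}
\hypersetup{citecolor=blue}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\qede}{\hfill $\diamond$}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\W}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\newcommand{\ov}{\overline}

\begin{document}

\title{Local convexity and commutativity in topological groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct a non-commutative Polish group which has a continuous real scalar multiplication and a bounded neighbourhood of the identity, and in which means of small elements are small. A commutative Polish group with these properties is a Banach space. Our group can be chosen to contain any given torsion-free hyperbolic group as a discrete subgroup, or to have no nonzero continuous additive function. In contrast, a connected Hausdorff group whose identity has a base of convex neighbourhoods is commutative, and embeds in a locally convex space.
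\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
Borwein and Giladi \cite{BG16, BG18} develop convex analysis in commutative groups by regarding a solution $x$ of $nx=x_1+\dots+x_n$ as an average of $x_1,\dots,x_n$. The hypotheses which recur in \cite{BG16} are connectedness, divisibility and local convexity. All three make sense in any topological group, and so one may ask whether commutativity is a further assumption or a consequence of them.

There is reason to expect the latter. Answering a question of Khare and Rajaratnam \cite{KR16}, Polymath \cite{Pol18} proved that a group with a length function satisfying $\|x^n\|=n\|x\|$ is commutative and embeds in a Banach space. So there is no non-commutative Banach space in the metric sense. Banach spaces also have a topological description, due to Kolmogorov \cite{Kol34}: they are the complete topological vector spaces which are locally bounded and locally convex. We ask whether this description has non-commutative models.

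The question is related to Hilbert's fifth problem in infinite dimensions. Enflo \cite{Enf70} used square roots to construct one-parameter subgroups in groups which are not locally compact, and Rosendal \cite{Ros18} did so in groups with a minimal metric. One would like to know how much linear structure follows once the one-parameter subgroups are there. Doucha \cite{Dou15} constructed a non-commutative uniform group law on a Banach space, but its powers are not the scalar multiples of the space.

There are two ways to say that a group is locally convex. They agree for commutative groups, and we show that they give opposite answers. If averages of small elements are required to be small, then Kolmogorov's description has non-commutative models, and the Hahn-Banach theorem can fail in them completely. This is our main result. (See Sections~\ref{sec round} and~\ref{sec main}.) If small convex neighbourhoods are required, then connectedness alone forces commutativity. (See Section~\ref{sec separate}.)

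\subsection{Convexity in non-commutative groups}
Groups are written multiplicatively, and all topological groups are Hausdorff. We write $[x,y]=xyx^{-1}y^{-1}$ and $A^n=\{x_1\cdots x_n~|~x_i\in A\}$, and $x\sim y$ means that $x$ and $y$ are conjugate. An additive function is a homomorphism into $\R$.

\begin{definition}[Means and convex sets]
An element $x$ of a group is a mean of a set $A$ if $x^n\in A^n$ for some $n\in\N=\{1,2,\dots\}$. A set is convex if it contains all of its means.
\end{definition}

\begin{definition}[Two notions of local convexity]
A topological group is \emph{locally convex} if the identity has a base of convex neighbourhoods. It is \emph{locally convex in mean} if every neighbourhood $U$ of the identity contains all the means of some neighbourhood $V$ of the identity.
\end{definition}

In a commutative group the means of $V$ form a convex set, so the two notions coincide, and they give the class of groups studied in \cite{BG16}.

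\begin{definition}[Scalar multiplication and bounded sets]
A scalar multiplication on a topological group $X$ is a continuous map $\R\times X\to X$, $(t,x)\mapsto x^t$, such that $x^1=x$, $x^{s+t}=x^sx^t$ and $(x^s)^t=x^{st}$. A set $B$ is then bounded if $x^t\to1$ as $t\to0$, uniformly for $x\in B$.
\end{definition}

A group with a scalar multiplication is contractible and uniquely divisible. Uniqueness of roots and continuity give $(gxg^{-1})^t=gx^tg^{-1}$, and $(xy)^t=x^ty^t$ whenever $x$ and $y$ commute. Thus a commutative group with a scalar multiplication is a topological vector space. If it is also complete, has a bounded neighbourhood of the identity and is locally convex in mean, then it is a Banach space by \cite{Kol34}.

\begin{example}[Heisenberg group]
The real Heisenberg group has a scalar multiplication, and its compact sets are bounded. It is not locally convex in mean. Indeed, since $[x,y]^{n^2}=[x^n,y^n]$, every power of $[x,y]$ is a mean of $\{1,x^{\pm1},y^{\pm1}\}$. \qede
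\end{example}

\begin{definition}[Invariant seminorm and stable length]
An invariant seminorm on a group $G$ is a function $N:G\to[0,\infty)$ such that $N(1)=0$, $N(xy)\le N(x)+N(y)$ and $N(x^{-1})=N(gxg^{-1})=N(x)$. It is a norm if it vanishes only at $1$. Its stable length is
\[\ov N(x)=\lim_{n\to\infty}\frac{N(x^n)}{n}=\inf_{n\in\N}\frac{N(x^n)}n .\]
\end{definition}

An invariant norm defines the bi-invariant metric $N(x^{-1}y)$. The stable length is invariant under conjugation and satisfies $\ov N(x^n)=|n|\ov N(x)$. It is $1$-Lipschitz, because $N(x^{-n}y^n)\le nN(x^{-1}y)$. It need not be subadditive.

\begin{thm}[Kolmogorov's conditions do not imply commutativity]\label{thm main}
Let $\Gamma$ be a torsion-free word-hyperbolic group which is not cyclic. Then there is a separable group $X$, complete with respect to an invariant norm $\|\cdot\|$, with the following properties.
\begin{enumerate}
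\item[(i)] $\Gamma$ is a discrete subgroup of $X$. In particular, $X$ is not commutative.
\item[(ii)] There is a constant $C$ such that the stable length $\ell$ of $\|\cdot\|$ satisfies
\begin{align}\label{ineq main}
\ell(x)\le\|x\|\le\ell(x)+C\min\big\{1,\ell(x)^{1/600}\big\},\qquad x\in X.
\end{align}
\item[(iii)] $X$ has a scalar multiplication and a bounded neighbourhood of the identity, and $X$ is locally convex in mean.
\item[(iv)] A continuous additive function on $X$ which vanishes on $\Gamma$ is zero.
\item[(v)] There are $a,b\in X$ such that $\|(a^{1/n}b^{1/n})^n\|\to\infty$. In particular, $X$ is not a Banach-Lie group.
\end{enumerate}
\end{thm}

Since $\Z$ lies in a free group of rank two, every torsion-free hyperbolic group is a discrete subgroup of such an $X$. By \eqref{ineq main}, the homogeneous function $\ell$ defines the topology of $X$. So Polymath's theorem fails, even for complete uniquely divisible groups, if the equality $\|\cdot\|=\ell$ is relaxed to a H\"older equivalence. Note also that $X$ is uniformly free from small subgroups in Enflo's sense, since $\|x^n\|\le1$ gives $\ell(x)\le1/n$.

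\begin{cor}[Failure of the Hahn-Banach theorem]\label{cor trivial}
There is a group $X$ as in Theorem~\ref{thm main} on which every continuous additive function is zero. The only convex neighbourhood of the identity in this group is $X$ itself.
\end{cor}

For the stronger notion of local convexity we have the following.

\begin{thm}[Connected locally convex groups]\label{thm rigid}
Every connected locally convex topological group is commutative, and is topologically isomorphic to a subgroup of a locally convex space. If it is also complete, and $x\mapsto x^p$ is onto for some prime $p$, then it is the additive group of a locally convex space.
\end{thm}

To prove Theorem~\ref{thm main} we adjoin all roots to $\Gamma$, and obtain Baumslag's completion $G$ \cite{Bau60, MR96}. Quasimorphisms give an invariant norm on $G$ which differs from its stable length by a bounded amount. This norm is discrete, and the problem is to make $x^{1/n}$ tend to $1$ at a uniform rate without collapsing the commutators. An element of $G$ is a word with nested rational exponents, and we round all of these exponents to random grids. Rounding sends small roots to $1$. It is multiplicative up to \emph{one} error term, however deep the nesting, and this term is absent with probability at least $1/16$. Averaging over the grids therefore lowers the bound on the norm of small roots by a fixed factor, and we iterate. Applying an odd function to the exponents of a word is an idea of Rolli \cite{Rol09}, and maps between free groups which are multiplicative up to such errors were studied by Hartnick and Schweitzer \cite{HS16}.

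Both theorems use the following special case of the argument in \cite[Lemma 2.10]{Pol18}.

\begin{prop}\label{prop double}
For any elements $g,z$ of a group, $z^{2n}$ is the product of $[z^n,g]$ and $n$ conjugates of $gzg^{-1}z$. Consequently, every invariant seminorm satisfies
\begin{align}\label{ineq root}
2\ov N(x^{-1}y)\le N(x^{-2}y^2).
\end{align}
\end{prop}

\begin{proof}
Put $d=gzg^{-1}$. Then $z^{2n}=[z^n,g]\,d^nz^n$ and $d^nz^n=d^{n-1}(dz)d^{1-n}\cdot d^{n-1}z^{n-1}$, and the first assertion follows by induction. It gives $N(z^{2n})\le2N(g)+nN(dz)$. For $g=x^{-1}$ and $z=x^{-1}y$ we have $dz=x^{-2}y^2$, which proves \eqref{ineq root}.
\end{proof}

\section{Separation in connected groups}\label{sec separate}

Let $X$ be a connected topological group and let $U$ be a convex neighbourhood of $1$. For $A\subseteq X$ put $|A|=\inf\{m\in\N~|~A\subseteq U^m\}$. By connectedness this is finite for singletons. The Minkowski functional of \cite{BG16} becomes
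\[\rho_U(x)=\lim_{n\to\infty}\frac{|\{x^n\}|}{n}.\]
It is invariant under conjugation, and $\rho_U(x^k)=k\rho_U(x)$ for $k\in\N$. Since $U$ is convex and contains $1$,
\begin{align}\label{incl gauge}
\{\rho_U<1\}\subseteq U\subseteq\{\rho_U\le1\}.
\end{align}
If $V^k\subseteq U$ then $\rho_U\le1/k$ on $V$, so $\rho_U$ is continuous at $1$.

\begin{prop}[Subadditivity of the Minkowski functional]\label{prop mink}
Suppose also that $1$ has a base of conjugation-invariant neighbourhoods. Then $\rho_U$ is subadditive and continuous, and it vanishes on $[X,X]$.
\end{prop}

\begin{proof}
For a nonempty conjugation-invariant set $A$ with $|A|<\infty$, let $\nu(A)=\lim|A^n|/n$. Invariant sets commute with each other, so $\nu(AB)\le\nu(A)+\nu(B)$. Also $\nu(A^k)=k\nu(A)$. If $z\in A$ then $(xz)^n\in x^nA^n$, and therefore
\begin{align}\label{ineq nu}
\rho_U(xz)\le\rho_U(x)+\nu(A),\qquad x\in X,~z\in A.
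\end{align}
Let $C_y$ be the conjugacy class of $y$, and put $K_y=C_yC_y^{-1}$. Then $K_{yz}\subseteq K_yK_z$ and $K_{y^{-1}}=K_y$. If $V$ is a symmetric invariant neighbourhood of $1$ with $V^{2k}\subseteq U$, then $K_y^k\subseteq U$ for $y\in V$. As $V$ generates $X$, every $|K_y|$ is finite. It also follows that $f(y)=\nu(K_y)$ is subadditive, symmetric and continuous, with $f(1)=0$.

An element of $K_y$ has the form $c=[g,y']$ with $y'\sim y$, and $gcg^{-1}c=[g^2,y']$ is again in $K_y$. Proposition~\ref{prop double} gives $c^{2n}\in K_gK_y^n$, so $\rho_U(c)\le f(y)/2$. By \eqref{ineq nu}, $\rho_U\le(k+\frac12)f(y)$ on $K_y^{k+1}$. Using \eqref{incl gauge}, we get
\[\big(k+\tfrac12\big)f(y)<1~\Longrightarrow~K_y^{k+1}\subseteq U~\Longrightarrow~(k+1)f(y)\le1.\]
So $f$ omits the interval $\big(\frac1{k+1},\frac1{k+1/2}\big)$ for every $k\in\N$. Since $X$ is connected, $f=0$.

In particular, $\rho_U$ vanishes on commutators. Since $(xy)^n\in x^nC_y^n\subseteq x^ny^nK_y^n$, it is subadditive. The other assertions follow from this.
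\end{proof}

\begin{thm}[Hahn-Banach separation from a neighbourhood]\label{thm HB}
Under the assumptions of Proposition~\ref{prop mink}, for every $x\notin U$ there is a continuous additive function $\varphi$ on $X$ with $\sup_U\varphi\le1\le\varphi(x)$.
\end{thm}

\begin{proof}
By Proposition~\ref{prop mink}, $\rho_U$ induces a sublinear function on the rational vector space $(X/[X,X])\otimes\Q$. The Hahn-Banach theorem gives an additive $\varphi\le\rho_U$ with $\varphi(x)=\rho_U(x)$. It is continuous because $-\rho_U(y^{-1})\le\varphi(y)\le\rho_U(y)$. Now use \eqref{incl gauge}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm rigid}]
As $U$ ranges over the convex neighbourhoods of $1$, the sets $\{\rho_U<1\}$ form a base of invariant neighbourhoods. So Proposition~\ref{prop mink} applies, and $[X,X]$ lies in every $U$. Hence $X$ is commutative. The function $p_U(x)=\max\{\rho_U(x),\rho_U(x^{-1})\}$ induces a seminorm on $X\otimes\Q$, whose Hausdorff completion is a real Banach space $E_U$. Each $p_U$ is continuous and $\{p_U<1\}\subseteq U$, so $X\to\prod_UE_U$ is a topological embedding. Under the further assumptions its image is closed and stable under multiplication by $\Z[1/p]$, and is therefore a linear subspace.
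\end{proof}

\section{Rounding in divisible groups}\label{sec round}

From now on $\Gamma$ is a torsion-free hyperbolic group which is not cyclic.

\subsection{Adjoining roots}
We recall the construction of \cite{Bau60, MR96}; see also \cite[Section 4]{FF25}. Put $G_0=\Gamma$. Suppose that $G_j$ is torsion-free, and that the centraliser of each nontrivial element is malnormal and isomorphic to $\Z$ or $\Q$. This holds for $j=0$, with all centralisers cyclic. From each conjugacy class of cyclic centralisers choose one member and one generator of it, and let $\W_j$ be the set of these generators. For $v,w\in\W_j$ and $g\in G_j$ we have
\begin{align}\label{malnormal}
\langle v\rangle\cap g\langle w\rangle g^{-1}\ne\{1\}~\Longrightarrow~v=w\text{ and }g\in\langle w\rangle.
\end{align}
Form $G_{j+1}$ by amalgamating with $G_j$, for each $w\in\W_j$, a copy $w^{\Q}=\{w^t~|~t\in\Q\}$ of $\Q$ along $\langle w\rangle$. Let $T_{j+1}$ be the Bass-Serre tree of this splitting \cite{Ser80}, and let $o$ be its vertex with stabiliser $G_j$. A path of length three has an interior vertex in the orbit of $o$, so by \eqref{malnormal} only the identity fixes it pointwise.

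By \cite[Theorem 5, Lemmas 4 and 6]{MR96}, $G_{j+1}$ is torsion-free, the centralisers of its nontrivial elements are abelian and malnormal, and those of the nontrivial elements which fix a vertex are isomorphic to $\Q$. Any other element translates along an axis. Its centraliser acts faithfully on this axis by translations, and so is cyclic. The construction can therefore be continued. We choose each $w\in\W_{j+1}$ so that its axis passes through $o$, and so that the next vertex of $[o,wo]$ is the trivial coset of some $v^{\Q}$, $v\in\W_j$.

Put $G=\bigcup_jG_j$ and $\W=\bigcup_j\W_j$. The group $G$ is countable and uniquely divisible. Each of its elements is conjugate to $w^t$ for some $w\in\W$ and $t\in\Q$. A subgroup of $G$ which contains $\Gamma$ and is closed under taking roots is all of $G$.

Call a triple $(v,g,w)$, where $v,w\in\W_j\cup\{1\}$ and $g\in G_j$, \emph{admissible} unless $v=w\ne1$ and $g\in\langle w\rangle$. By \cite[I.5.2]{Ser80}, every $x\in G_{j+1}$ has a \emph{reduced expression}
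\begin{align}\label{reduced}
x=g_0\,w_1^{t_1}\,g_1\cdots w_n^{t_n}\,g_n,\qquad g_i\in G_j,~w_i\in\W_j,~t_i\in\Q\setminus\Z,
\end{align}
in which all the triples $(w_i,g_i,w_{i+1})$ are admissible. Here $n\ge0$ and $w_0=w_{n+1}=1$. The expression records the geodesic $[o,xo]$, and it is unique up to the moves
\begin{align}\label{moves}
(g_{i-1},~t_i,~g_i)\longmapsto(g_{i-1}w_i^k,~t_i-k-l,~w_i^lg_i),\qquad k,l\in\Z.
\end{align}

\subsection{Extending maps across one level}
A map $\sigma$ between groups is \emph{odd} if $\sigma(x^{-1})=\sigma(x)^{-1}$. We write $\partial\sigma(x,y)=\sigma(x)\sigma(y)\sigma(xy)^{-1}$, or the corresponding sum if the groups are additive.

\begin{definition}[Rounding function]
A rounding function is an odd map $r:\Q\to\Q$ such that $r(t+1)=r(t)+1$.
\end{definition}

\begin{definition}[Transition system]
Let $H$ be a uniquely divisible group. A transition system on $G_j$ with values in $H$ consists of elements $w_*\in H$ for $w\in\W_j$, with the convention $1_*=1$, and elements $\beta(v,g,w)\in H$ for admissible triples, such that
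\begin{align}\label{system}
\beta(v,v^kgw^l,w)=v_*^k\,\beta(v,g,w)\,w_*^l\quad(k,l\in\Z),\qquad\beta(w,g^{-1},v)=\beta(v,g,w)^{-1}.
\end{align}
\end{definition}

Given a transition system and rounding functions $r_w$, $w\in\W_j$, define $\sigma:G_{j+1}\to H$ on the expression \eqref{reduced} by
\begin{align}\label{def sigma}
\sigma(x)=\beta(1,g_0,w_1)\prod_{i=1}^n(w_i)_*^{\,r_{w_i}(t_i)}\,\beta(w_i,g_i,w_{i+1}).
\end{align}
The moves \eqref{moves} do not change the right side. So $\sigma$ is well defined, it is odd, and $\sigma(g)=\beta(1,g,1)$ for $g\in G_j$.

\begin{prop}[One error term]\label{prop one}
For $x,y\in G_{j+1}$, one of the following holds.
\begin{enumerate}
\item[(a)] $\partial\sigma(x,y)\sim\beta(u,g,w)\,\beta(w,h,v)\,\beta(u,gh,v)^{-1}$, where the three triples are admissible.
\item[(b)] $\partial\sigma(x,y)\sim u_*^{\,\partial r_u(s,t)}$, where $u\in\W_j$ and $s,t\in\Q$.
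\end{enumerate}
The case, and the data $u,v,w,g,h,s,t$, can be chosen to depend only on $x$ and $y$.
\end{prop}

\begin{proof}
Choose reduced expressions
\[x=\cdots u^s\,g\cdot c,\qquad y=c^{-1}\cdot h\,v^t\cdots,\]
where $g,h\in G_j$, where $c$ is a final block $w_i^{t_i}g_i\cdots w_n^{t_n}g_n$ and $c^{-1}$ is its formal inverse, and where $c$ is as long as possible. Put $w=w_i$, or $w=1$ if $c$ is empty. Put $u=1$ if nothing precedes $g$, and $v=1$ if nothing follows $h$. The contributions of $c$ and $c^{-1}$ to \eqref{def sigma} cancel. Thus
\[\sigma(x)\sigma(y)=\cdots u_*^{\,r_u(s)}\,\beta(u,g,w)\,\beta(w,h,v)\,v_*^{\,r_v(t)}\cdots.\]
If $(u,gh,v)$ is admissible, then $\cdots u^s(gh)v^t\cdots$ is a reduced expression for $xy$, and (a) holds.

Otherwise $u=v\ne1$ and $gh\in\langle u\rangle$. After a move we have $h=g^{-1}$, so the two middle factors cancel. If $s+t$ were an integer, another move would make $t=-s$, and $c$ could be lengthened by $u^sg$. Hence $\cdots u^{s+t}\cdots$ is a reduced expression for $xy$, and (b) holds.
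\end{proof}

\subsection{Rounding at all levels}
To repeat this extension, we have to turn the map \eqref{def sigma} into a transition system at the next level. We do so by evaluating it far out along the axes.

\begin{prop}\label{prop stable}
Let $\sigma:G_{j+1}\to H$ be given by \eqref{def sigma}. There are elements $w_*\in H$, $w\in\W_{j+1}$, such that for every admissible triple $(v,g,w)$ of $G_{j+1}$ the element
\begin{align}\label{def beta}
\beta(v,g,w)=v_*^{-m}\,\sigma(v^mgw^{-n})\,w_*^{\,n}
\end{align}
is the same for all $m,n\ge n_0$, where $n_0$ depends only on the triple. These elements form a transition system on $G_{j+1}$.
\end{prop}

\begin{proof}
Write $\beta'$ for the given system on $G_j$. By our choice of representatives, $v\in\W_{j+1}$ has a reduced expression $w_1^{t_1}g_1\cdots w_k^{t_k}g_k$ in which $(w_k,g_k,w_1)$ is also admissible. Put $\gamma=\beta'(1,1,w_1)$ and
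\[v_*=\gamma\Big(\prod_{i=1}^k(w_i)_*^{\,r_{w_i}(t_i)}\,\beta'(w_i,g_i,w_{i+1})\Big)\gamma^{-1},\qquad\text{where now }w_{k+1}=w_1.\]
Suppose that $[o,zo]$ has the same first edge as $[o,vo]$. Then $z$ has a reduced expression beginning with a fractional power of $w_1$. The concatenated expression for $vz$ is reduced, and
\begin{align}\label{eq shift}
\sigma(vz)=v_*\,\sigma(z).
\end{align}

Let $(v,g,w)$ be admissible with $v\ne1$. If $w\ne1$, the repelling ends of $v$ and $gwg^{-1}$ in $T_{j+1}$ are different. Indeed, otherwise some positive powers of these elements would agree on a ray and so be equal, and this contradicts \eqref{malnormal} for $G_{j+1}$. Hence the projections of the points $gw^{-n}o$, $n\ge0$, to the axis of $v$ stay away from the repelling end of $v$. This is also true if $w=1$. So for all large $m$ and all $n\ge0$, the geodesic from $v^{-m}o$ to $gw^{-n}o$ starts along the axis of $v$ in the positive direction. That is, \eqref{eq shift} applies to $z=v^mgw^{-n}$. It follows that \eqref{def beta} does not depend on $m$ beyond a threshold determined by the triple. Since $\sigma$ is odd, the same argument applies to $n$. The identities \eqref{system} now follow from \eqref{def beta}.
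\end{proof}

Suppose that a rounding function $r_w$ is given for every $w\in\W$. Take $H=G$, and start with the transition system $w_*=w$, $\beta(v,g,w)=g$ on $G_0$. Using \eqref{def sigma} and \eqref{def beta} alternately, we get maps on $G_1,G_2,\dots$, each of which extends the previous one. Their union is an odd map $\sigma:G\to G$ which is the identity on $\Gamma$. We call it the \emph{rounding map}. Its restriction to $G_j$, and the elements $w_*$ for $w\in\W_j$, depend only on the functions $r_v$ with $v\in\W_0\cup\dots\cup\W_{j-1}$.

\begin{thm}[Properties of the rounding map]\label{thm round}~
\begin{enumerate}
\item[(a)] For all $x,y\in G$ there are $w\in\W$ and $s,t\in\Q$ such that $\partial\sigma(x,y)\sim w_*^{\,\partial r_w(s,t)}$ for every choice of the rounding functions.
\item[(b)] If $x\sim w^t$, where $w\in\W$ and $t\in\Q\setminus\Z$, then $\sigma(x)\sim w_*^{\,r_w(t)}$.
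\end{enumerate}
\end{thm}

\begin{proof}
For (a), let $x,y\in G_{j+1}$ and use induction on $j$. We need only consider case (a) of Proposition~\ref{prop one}. If $j=0$ the error there is trivial, and we take $s=t=0$. If $j\ge1$, then by \eqref{def beta} it is conjugate to $\partial\sigma(u^ngw^{-n},w^nhv^{-n})$, for an $n$ which depends only on $x$ and $y$. Both arguments lie in $G_j$, so the induction hypothesis applies.

For (b), let $w\in\W_j$ and $x=hw^th^{-1}$ with $h\in G_{i+1}$, $i\ge j$, and use induction on $i$. Let $h=g_0w_1^{t_1}\cdots w_n^{t_n}g_n$ be reduced in $G_{i+1}$. If $i=j$, choose $h$ in its coset $hw^{\Q}$ so that $n$ is least. Then $(w_n,g_n,w)$ is admissible, the expression $hw^th^{-1}$ is reduced, and the claim follows from \eqref{def sigma}. Now let $i>j$. We may assume that $n\ge1$. The element $x_0=g_nw^tg_n^{-1}$ has roots of all orders in $G_i$, so it is not in $\langle w_n\rangle$. Hence $g_0\cdots w_n^{t_n}x_0w_n^{-t_n}\cdots g_0^{-1}$ is a reduced expression for $x$. For large $m$ we get
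\[\sigma(x)\sim\beta(w_n,x_0,w_n)\sim\sigma(w_n^mx_0w_n^{-m}),\]
and $w_n^mx_0w_n^{-m}$ is conjugate to $w^t$ in $G_i$.
\end{proof}

\subsection{A discrete norm}
A quasimorphism is a real function $f$ on a group whose defect $\sup|\partial f|$ is finite. Its homogenisation $\hat f(x)=\lim f(x^n)/n$ is at bounded distance from $f$ and has at most twice the defect. A homogeneous quasimorphism is odd and invariant under conjugation, and is bounded by its defect on commutators. See \cite[Chapter 2]{Cal09} for these facts. We need the following gap theorem.

\begin{thm}[{Calegari-Fujiwara, \cite[Theorem A$'$ and Remark 3.2]{CF10}}]\label{thm CF}
There is a constant $C_\Gamma$ such that for every $x\in\Gamma\setminus\{1\}$ there is a homogeneous quasimorphism $f$ on $\Gamma$, of defect at most $C_\Gamma$, with $f(x)=1$.
\end{thm}

The next fact is essentially due to Fournier-Facio \cite{FF25}, who deduces the homogeneous version from a theorem on stable commutator length. Proposition~\ref{prop one} gives a direct proof.

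\begin{prop}[Extension of quasimorphisms]\label{prop extend}
An odd quasimorphism $f$ on $G_j$ extends to an odd quasimorphism on $G$ with the same defect.
\end{prop}

\begin{proof}
It is enough to extend $f$ to $G_{j+1}$. Take $H=\R$, $r_w(t)=t$, $w_*=\hat f(w)$ and
\[\beta(v,g,w)=\lim_{n}\frac1{n^2}\sum_{k,l=1}^n\big[f(v^kgw^{-l})-kv_*+lw_*\big],\]
where the limit is along a fixed free ultrafilter. The terms in brackets are bounded, so \eqref{system} holds, and $\beta(1,g,1)=f(g)$. In Proposition~\ref{prop one}, the errors of type (b) vanish, and those of type (a) are limits of averages of the numbers $\partial f(u^kgw^{-l},w^lhv^{-m})$.
\end{proof}

\begin{prop}\label{prop psi}
There are $D\ge1$ and a conjugation-invariant function $\psi:G\to[0,\infty)$ such that for all $x,y\in G$, $t\in\Q$ and $w\in\W$,
\[\psi(x^t)=|t|\psi(x),\qquad\psi(xy)\le\psi(x)+\psi(y)+D,\qquad\psi(w)\ge1.\]
\end{prop}

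\begin{proof}
Choose $a_1,\dots,a_d\in\Gamma$ which give a basis of the abelianisation modulo torsion, and let $h_1,\dots,h_d:\Gamma\to\Z$ be the dual homomorphisms. For each $w\in\W_j$ we find an odd quasimorphism $f_w$ on $G_j$, of defect at most $\max\{C_\Gamma,6\}$, such that $|\hat f_w(w)|\ge1$ and $|\hat f_w(a_i)|\le1$ for all $i$.

Let $j=0$. If some $h_i(w)\ne0$, take $f_w=h_i$. Otherwise take $f_w=f-\sum_if(a_i)h_i$, where $f$ is given by Theorem~\ref{thm CF} for $x=w$.

For $j\ge1$ we use a counting quasimorphism on $T_j$, following Brooks \cite{Bro81}; compare \cite{CFL16}. Take as letters the $G_j$-orbits of oriented geodesic paths of length four. The successive subpaths of length four of a geodesic spell a word. Two geodesics which spell the same nonempty word are translates of each other, since successive subpaths overlap in a path with trivial stabiliser. Let $L\ge2$ be the translation length of $w$. The word spelled by the axis of $w$ has least period $L$, since an element which translates along this axis commutes with $w$ and so lies in $\langle w\rangle$. Let $P$ be the lexicographically least of its subwords of length $L$, for some order on the letters. This is a Lyndon word, so two occurrences of $P$ in any word cannot overlap. The same is true of the word $P'$ spelled by the reversed path. Moreover, $P'$ does not occur along the axis. If it did, the axis and its reverse would spell the same word, and an element reversing the axis would have order two.

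Let $f_w(x)$ be the number of occurrences of $P$ along $[o,xo]$ minus the number of occurrences of $P'$. This function is odd and vanishes on $\Gamma$, and $\hat f_w(w)=1$. An occurrence occupies a path of length $L+3$, so a vertex of a geodesic is interior to at most two occurrences of $P$ and at most two of $P'$. Cutting the three sides of a geodesic triangle at its centre, we see that the defect is at most $6$.

Extend each $f_w$ to $G$ by Proposition~\ref{prop extend}, and put $\psi=\sup_w|\hat f_w|$ and $D=2\max\{C_\Gamma,6\}$. Only the finiteness of $\psi$ needs proof. The set where $\psi$ is finite is a subgroup which is closed under taking roots, and it contains all commutators and $a_1,\dots,a_d$. It therefore contains $\Gamma$, and so is all of $G$.
\end{proof}

It follows that $M(1)=0$ and $M(x)=D+\psi(x)$, $x\ne1$, define an invariant norm on $G$ with $\ov M=\psi$.

\section{A non-commutative group with scalar multiplication}\label{sec main}

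\subsection{Improving a norm by random rounding}
Fix $a\in\W_0$ and $g\in\Gamma\setminus\langle a\rangle$, and put $b=gag^{-1}$ and $z_t=a^tb^t$. These elements are needed only for part (v) of Theorem~\ref{thm main}.

\begin{prop}[Inductive step]\label{prop step}
Let $0<D\delta\le\eps$, and let $N$ be an invariant norm on $G$ such that $N\ge M$ on $\Gamma$ and
\begin{align}\label{hyp}
N\le\eps\big(1+\ov N/\delta\big).
\end{align}
Put $\eta=\eps/(64D)$. Then there is an invariant norm $N'$ on $G$ with the following properties.
\begin{enumerate}
\item[(a)] $N'$ satisfies \eqref{hyp} with $\eps'=\frac{63}{64}\eps$ and $\delta'=2^{-12}\delta$ in place of $\eps$ and $\delta$.
\item[(b)] If $N\le B+A\ov N$ for some constants $A\ge1$ and $B\ge0$, then $N'\le B+5\eps+A\ov{N'}$.
\item[(c)] $N\le N'\le N+5\eps+\eta\psi$ on $\Gamma$.
\item[(d)] If $t\in\Q\setminus\Z$, then $\ov{N'}(z_t)\ge\eta+\ov N(z_s)$ for some $s\in\Q$ with $|s-t|\le\delta/2$.
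\end{enumerate}
\end{prop}

\begin{proof}
\emph{The random grids.} Let $\lfloor\xi\rceil$ be the integer nearest to $\xi$, with ties resolved in favour of the even integer. This function is odd and commutes with the addition of even integers. Let $\kappa_0,\kappa_1,\dots$ be independent and uniformly distributed on $\{1,\dots,16\}$. By induction on $j$, define for $w\in\W_j$
\[m_w=\Big\lfloor\frac{64}{\delta}\,\E\ov N(w_*)\Big\rfloor+1,\qquad r_w(t)=\frac{\lfloor2\kappa_jm_wt\rceil}{2\kappa_jm_w}.\]
This makes sense because $w_*$ is a function of $\kappa_0,\dots,\kappa_{j-1}$. The integers $m_w$ are not random, and each $r_w$ is a rounding function. Let $\sigma$ be the resulting rounding map. All the random variables below take finitely many values.

Call a random element of $G$ an \emph{error} if it is conjugate to $w_*^s$, where $w\in\W$ is not random and $|s|\le1/m_w$. By \eqref{hyp}, its norm is at most
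\[Z_w=\eps\Big(1+\frac{\ov N(w_*)}{m_w\delta}\Big),\qquad\text{and}\qquad\E Z_w\le\frac{65}{64}\,\eps.\]
We have $|\partial r_w|\le1/m_w$, so each $\partial\sigma(x,y)$ is an error by Theorem~\ref{thm round}(a). We claim that in fact
\begin{align}\label{ineq gain}
\E N\big(\partial\sigma(x,y)\big)\le\frac{15}{16}\cdot\frac{65}{64}\,\eps\le\frac{61}{64}\,\eps,\qquad x,y\in G.
\end{align}
Let $w\in\W_j$, $s$ and $t$ be given by Theorem~\ref{thm round}(a). They are not random. By the pigeonhole principle, there is $\kappa\in\{1,\dots,16\}$ for which both $2\kappa m_ws$ and $2\kappa m_wt$ are at distance less than $1/4$ from $\Z$. If $\kappa_j=\kappa$, then $\partial r_w(s,t)=0$ and so $\partial\sigma(x,y)=1$. As $Z_w$ is independent of $\kappa_j$, this proves \eqref{ineq gain}.

\emph{The new norm.} Define
\[S(x)=\sup\big\{\E N\big(\sigma(x'y)\sigma(y)^{-1}\big)~\big|~x'\sim x,~y\in G\big\},\qquad N'=S+\eta M.\]
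The function $S$ is invariant under conjugation, and $S(1)=0$. Substituting $x'y$ for $y$ shows that $S(x^{-1})=S(x)$. It is subadditive because
\[\sigma(x_1x_2y)\sigma(y)^{-1}=\sigma(x_1x_2y)\sigma(x_2y)^{-1}\cdot\sigma(x_2y)\sigma(y)^{-1}.\]
To estimate it we use
\begin{align}\label{eq diff}
\sigma(x'y)\sigma(y)^{-1}=\partial\sigma(x',y)^{-1}\sigma(x').
\end{align}
Let $x'=hw^th^{-1}$, where $w\in\W$ and $t\in\Q$. Then $\sigma(x')$ is the product of a conjugate of $w_*^t$ and at most three errors. For $t\notin\Z$ this follows from Theorem~\ref{thm round}(b), since $|r_w(t)-t|\le1/m_w$. For $t\in\Z$, the element $\sigma(x')$ differs by three errors from $\sigma(h)\sigma(w^{t-1/2})\sigma(w^{1/2})\sigma(h)^{-1}$. By \eqref{def sigma} this is conjugate to $w_*^t$, since $r_w(t-\frac12)+r_w(\frac12)=t$. With \eqref{eq diff} we obtain
\begin{align}\label{ineq close}
\big|S(x)-\E N(w_*^t)\big|\le4\cdot\frac{65}{64}\,\eps\qquad\text{whenever }x\sim w^t.
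\end{align}
In particular $S$ is finite, and $N'$ is an invariant norm. Applying \eqref{ineq close} to the powers of $x$ gives
\begin{align}\label{eq stable}
\ov{N'}(x)=|t|\,\E\ov N(w_*)+\eta\psi(x)\qquad\text{whenever }x\sim w^t.
\end{align}

\emph{Proof of} (a). Suppose first that $x\sim w^t$, $t\ne0$, and $\ov{N'}(x)\le\delta'$. Since $\psi(x)\ge|t|$ and $\eta\ge\delta/64$, equation \eqref{eq stable} gives $\ov{N'}(x)\ge|t|m_w\delta/64$. Hence $32m_w|t|\le1/2$, and so $t\notin\Z$ and $r_w(t)=0$ for every outcome. By Theorem~\ref{thm round}(b), $\sigma(x')=1$ for all $x'\sim x$. Now \eqref{ineq gain} and \eqref{eq diff} show that $S(x)\le\frac{61}{64}\eps$, and therefore
\[N'(x)=S(x)+\eta D+\eta\psi(x)\le\frac{61}{64}\,\eps+\frac{1}{64}\,\eps+\delta'\le\eps'.\]
For an arbitrary $x\ne1$, apply this to $x^{1/n}$, where $n=\lfloor\ov{N'}(x)/\delta'\rfloor+1$. We get $N'(x)\le n\eps'$, which is (a).

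\emph{Proof of} (b) \emph{and} (c). By \eqref{ineq close}, for $x\sim w^t$ we have
\[N'(x)\le\E N(w_*^t)+5\eps+\eta\psi(x).\]
Together with \eqref{eq stable}, this gives (b). If $x\in\Gamma$ we can take $w\in\W_0$. Then $w_*=w$, and we get the upper bound in (c). Taking $y=1$ in the definition of $S$ shows that $S(x)\ge\E N(\sigma(x))$ for all $x\in G$, and this gives the lower bound.

\emph{Proof of} (d). The expression $z_t^n=a^tga^tg^{-1}\cdots a^tga^tg^{-1}$ is reduced in $G_1$. So $z_t$ fixes no vertex of $T_1$. It is thus conjugate to a nonzero integer power of an element of $\W_1$, and $\psi(z_t)\ge1$. Also $\sigma(z_t^n)=z_{r_a(t)}^n$, whence $\ov S(z_t)\ge\E\ov N(z_{r_a(t)})$. Finally $\ov N(a)\ge\psi(a)\ge1$, so $|r_a(t)-t|\le1/m_a\le\delta/2$. We take for $s$ the value of $r_a(t)$ which minimises $\ov N(z_s)$.
\end{proof}

\subsection{Passing to the limit}

\begin{proof}[Proof of Theorem~\ref{thm main}]
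Put $\eps_k=D(63/64)^k$ and $\delta_k=2^{-12k}$. The norm $N_0=M$ satisfies \eqref{hyp} with $\eps_0$ and $\delta_0$. Proposition~\ref{prop step} gives invariant norms $N_{k+1}=N_k'$ such that $N_k$ satisfies \eqref{hyp} with $\eps_k$ and $\delta_k$. We have $5\sum_{i\ge k}\eps_i=320\eps_k$ and $M\le D+\ov M$. So part (b) of the proposition gives, for all $l\ge k$,
\begin{align}\label{ineq uniform}
N_l\le321\eps_k+\frac{\eps_k}{\delta_k}\,\ov{N_l},\qquad N_l\le321D+\ov{N_l}.
\end{align}

Let $N=\limsup_lN_l$. The set where $N$ is finite is a subgroup. It contains $\Gamma$ by part (c). It is closed under taking roots by \eqref{ineq uniform}, since $\ov{N_l}(x)\le N_l(x^n)/n$. Hence $N$ is an invariant seminorm on $G$, and $N\ge M$ on $\Gamma$. In \eqref{ineq uniform}, replace $\ov{N_l}(x)$ by $N_l(x^n)/n$, let $l\to\infty$, and then let $n\to\infty$. This shows that both inequalities hold for $N$, for every $k$.

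In particular, $\ov N(x)=0$ implies $N(x)=0$. If $\delta_{k+1}<\ov N(x)\le\delta_k$, then, since $63/64\le2^{-12/600}$,
\[N(x)\le322\eps_k\le322D\,\delta_k^{1/600}\le330D\,\ov N(x)^{1/600}.\]
If $\ov N(x)>1$ we use the second inequality in \eqref{ineq uniform}. In all cases
\begin{align}\label{ineq omega}
N(x)\le\omega\big(\ov N(x)\big),\qquad\text{where }\omega(s)=s+330D\min\{1,s^{1/600}\}.
\end{align}

Let $X$ be the completion of $G/\{N=0\}$, with its invariant norm $\|\cdot\|$, metric $d$ and stable length $\ell$. It is separable because $G$ is countable. Since $N\ge1$ on $\Gamma\setminus\{1\}$, we have (i). Since $\ell$ is $1$-Lipschitz, \eqref{ineq omega} extends to $X$, and we have (ii).

We turn to (iii). By (ii) and \eqref{ineq root},
\[d(x,y)\le\omega\big(\tfrac12d(x^2,y^2)\big),\qquad x,y\in X.\]
So the map $x\mapsto x^2$ is injective, its inverse is uniformly continuous, and its range is closed. The range contains the image of $G$, so it is all of $X$. We can therefore define $x^t$ for $t\in\Z[1/2]$. This is a homomorphism in $t$, it is continuous in $x$, and $\ell(x^t)=|t|\ell(x)$. Hence
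\begin{align}\label{ineq flow}
d(x^s,x^t)\le\omega\big(|s-t|\,\ell(x)\big).
\end{align}
By completeness, $t\mapsto x^t$ extends to a continuous homomorphism on $\R$ which still satisfies \eqref{ineq flow}. Since $\ell$ is locally bounded, \eqref{ineq flow} and the continuity in $x$ for dyadic $t$ give joint continuity. By uniqueness of square roots, a continuous homomorphism $\R\to X$ is determined by its value at $1$, and so $(x^s)^t=x^{st}$. Thus $X$ has a scalar multiplication. The open set $\{\ell<1\}$ is bounded by \eqref{ineq flow}. If $x$ is a mean of the ball of radius $r$ about $1$, then $\ell(x)\le r$, and so $\|x\|\le\omega(r)$. Hence $X$ is locally convex in mean.

The kernel of a continuous additive function is a closed subgroup which is closed under taking roots. If it contains $\Gamma$, then it contains the image of $G$, which is dense. This proves (iv).

For (v), let $n\ge2$ and choose $k$ with $\delta_{k+1}\le1/n<\delta_k$. Given $l>k$, start from $\ov{N_l}(z_{1/n})$ and apply part (d) of Proposition~\ref{prop step} repeatedly until $\ov{N_{k+1}}$ is reached. The parameter moves by at most $\sum_{i>k}\delta_i/2<\delta_{k+1}$, so it stays in $(0,1)$. One more application gives $\ov{N_l}(z_{1/n})\ge\eps_k/(64D)$. Since $N_l(x^m)\ge m\ov{N_l}(x)$, we have $\ov N\ge\limsup_l\ov{N_l}$. Therefore
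\[\big\|(a^{1/n}b^{1/n})^n\big\|\ge n\,\ell(z_{1/n})\ge\frac{\eps_k}{64D\,\delta_k},\]
which tends to infinity with $n$. In a Banach-Lie group these products would converge, by the Trotter product formula \cite[Chapter III, \S6]{Bou89}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor trivial}]
Let $\Gamma$ be the fundamental group of a closed hyperbolic $3$-manifold with finite first homology, such as the Seifert-Weber space. Every additive function on $\Gamma$ is zero, so the first assertion follows from Theorem~\ref{thm main}(iv). The group $X$ is connected and its balls are invariant under conjugation, so the second follows from Theorem~\ref{thm HB}.
\end{proof}

\begin{remark}
We have not tried to optimise the exponent $1/600$, and our construction does not reach the exponent $1$. In fact $X$ has no minimal metric in the sense of \cite{Ros18}. By the characterisation given there, $a^t$ and $b^t$ would be at distance $O(t)$ from the identity in such a metric. This would give $\ell(a^tb^t)=O(t)$, contrary to the proof of (v). \qede
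\end{remark}

\section{Conclusion}
For connected groups, the commutativity assumed in \cite{BG16} follows from the existence of small convex neighbourhoods. It does not follow from the smallness of means, even together with completeness, scalar multiplication and local boundedness. The difference is that in a non-commutative group a mean of means need not be a mean. We leave open whether a non-commutative divisible group can carry an invariant norm with $\|x\|\le C\ell(x)$ for all $x$.

\end{document}
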